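# Clustering Many Subspaces under Gaussian Noise in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace clustering asks for a partition of points that lie near a union of $k$ unknown subspaces of $\mathbb R^d$. We study the model in which each point is a standard Gaussian vector of one subspace plus isotropic Gaussian noise of known variance $\sigma^2$ per coordinate, and every cluster has probability at least $1/K$. The subspaces may intersect and may have different, unknown dimensions. For every fixed $\gamma\in(0,1]$, we give a polynomial-time algorithm that with high probability labels all of $n\ge(dK)^{O(1/\gamma)}$ points correctly, provided the projections onto the subspaces are at Frobenius distance at least $(1+\sigma^2)(\log n)^{1/2+\gamma}$. No exponent depends on $k$. When $\sigma$ is bounded below by a constant, this separation is optimal up to a factor $O((\log n)^\gamma)$. Without any separation, the algorithm still locates every subspace to this accuracy. A differentially private version follows by sample aggregation.

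## 1 Introduction

In motion segmentation and face clustering, the data lie near several linear subspaces, and one wants to know which point belongs to which. The standard guarantees assume that the subspaces have small affinity. For subspaces of dimension $q$, this forces their projections to be at Frobenius distance of order $\sqrt q$. The private algorithm of Wang, Wang and Singh [1] for the stochastic setting inherits this assumption from threshold-based clustering [2]. It also needs the noise variance per coordinate to be $O(1/\log n)$ times the signal variance per direction.

Statistically, much less is needed. At a constant noise level, distance of order $\sqrt{\log n}$ is enough to label $n$ points. The question is whether an efficient algorithm can come close to this when the number of subspaces is large.

We show that it can. For any known noise level, distance $(1+\sigma^2)(\log n)^{1/2+\gamma}$ suffices, with sample size and running time polynomial in both the dimension and the inverse of the smallest cluster weight.

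The algorithm uses moments of nearly logarithmic order, which are too large to store and have high rank. The main new idea is a way to compress them. From one data point on a subspace with projection $P$, we can make two noisy copies with cross-covariance proportional to $P$. We can also make two copies with cross-covariance proportional to $I-P$. Each construction gives a positive semidefinite moment matrix that dominates the contribution of every cluster. Since $P(I-P)=0$, the two matrices share only a few large directions, and these are the ones we keep.

### 1.1 Related work

**Subspace clustering.** Guarantees under noise are known for sparse subspace clustering [3] and thresholding [2], under affinity conditions. These methods need far fewer points than ours. Algebraic methods [4] handle smoothed or otherwise non-degenerate arrangements.

**Gaussian mixtures with unknown covariances.** General algorithms for separated centered mixtures are not polynomial in $k$ [5]. List-decodable covariance estimation runs in polynomial time but has Frobenius error polynomial in $K$ [6]. Well-conditioned mixtures can be learned in quasi-polynomial time [7]. We know of no earlier algorithm that is polynomial in $d$ and $K$ for arbitrary noisy subspaces at polylogarithmic separation.

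**Implicit moments.** The closest work in method is that of Liu and Li [8], who cluster spherical Gaussians at mean separation $(\log k)^{1/2+\gamma}$ in polynomial time. Diakonikolas and Kane [9] generalized their technique, and mixtures of linear regressions have recently been learned in polynomial time [10]. In these models a component is described by one vector, so the parameter moment tensors have rank at most $k$. This fails for subspaces of large dimension and codimension. We take from [8, 9] the idea of raising the degree step by step and projecting after each step. The projection rule and its analysis are new.

Splitting a Gaussian observation by adding and subtracting noise is standard [11], as is the parallel sum of matrices [12]. Our rounding step reweights a distribution by a square and reads off second moments, in the spirit of [13].

## 2 Preliminaries

### 2.1 Notations

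We write $|x|$ for the Euclidean norm, $\|M\|$ and $\|M\|_F$ for the spectral and Frobenius norms, and $\mathrm i=\sqrt{-1}$. For a projection $P$, let $P^\perp=I-P$. As in [1], the distance between subspaces with projections $P,P'$ is $\|P-P'\|_F$. The letters $c,C$ denote positive absolute constants. Running times count real arithmetic operations, Gaussian draws and eigendecompositions.

### 2.2 The stochastic model

Let $P_1,\dots,P_k$, with $k\ge2$, be orthogonal projections in $\mathbb R^d$ of arbitrary ranks. The data points are independent with law
$$\sum_{j=1}^k w_j\,\mathcal N(0,P_j+\sigma^2I),\qquad w_j\ge1/K. \tag{1}$$
The algorithm knows $K$ and $\sigma\ge0$. It does not know $k$, the weights or the ranks.

### 2.3 Polynomials

Polynomials have real coefficients and are evaluated on $\mathbb C^d$. Let $Q_M(y)=y^\top My$. We use the Bargmann inner product
$$\langle p,p'\rangle_B=\mathbb E\,p(\xi)\overline{p'(\xi)},\qquad \xi=(g_1+\mathrm ig_2)/\sqrt2,$$
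where $g_1,g_2$ are independent standard Gaussian vectors.

A *feature vector of degree $m$* is a vector of polynomials $\psi(y)=Wy^{\otimes m}$, where $W$ has orthonormal rows. For any vector $\psi$ of polynomials, $\Gamma(\psi)$ denotes its Gram matrix under $\langle\cdot,\cdot\rangle_B$.

## 3 Main results

The first theorem assumes no separation.

**Theorem 3.1.** *Let $N\ge\max(d,K,C)$ and $\ell=\log N$, and let $t$ be an even integer with $2\le t\le2\ell$. Using $(N\ell^t)^{O(1)}$ points from (1) and as much time, Algorithm 2 outputs a list of projections. With probability at least $1-1/N$, the Hausdorff distance in Frobenius norm between this list and $\{P_1,\dots,P_k\}$ is at most*
$$C(1+\sigma^2)K^{2/t}\sqrt{\log N}.$$

Taking $t\approx\log K$ gives accuracy $O((1+\sigma^2)\sqrt{\log N})$ in time $N^{O(1)}K^{O(\log\log N)}$. Taking $t$ of order $\ell/\log\ell$ gives polynomial time and the next theorem.

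**Theorem 3.2.** *Fix $\gamma\in(0,1]$. Suppose $n\ge\max\{(dK)^{C/\gamma},n_0(\gamma)\}$ points are drawn from (1), and*
$$\min_{j\ne j'}\|P_j-P_{j'}\|_F\ge(1+\sigma^2)(\log n)^{1/2+\gamma}. \tag{2}$$
*There is an algorithm running in time $n^{O(1)}$ that, with probability at least $1-n^{-c\gamma}$, finds $k$, recovers all $n$ labels up to a permutation, and estimates every subspace within distance $n^{-1/3}$.*

For $\sigma$ bounded below, condition (2) is nearly necessary.

**Proposition 3.3.** *Suppose $\sigma>0$, $n\ge K^4$ and $\|P_1-P_2\|_F^2\le\frac12\sigma^2(1+\sigma^2)\log n$. Then no procedure, even one that knows all parameters, recovers the $n$ labels up to a permutation with probability above $k!\,e^{-\sqrt n/2}$. This bound tends to zero as $n\to\infty$.*

The last result concerns the stochastic setting of [1], with independently drawn labels.

**Corollary 3.4.**

*(a) Theorem 3.2 also holds when all subspaces have a known common dimension $q$, the signal is uniform on the unit sphere of its subspace, and the noise is $\mathcal N(0,\sigma_0^2I/d)$. In (2) one takes $\sigma^2=\sigma_0^2q/d$.*

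*(b) Let $\varepsilon,\delta\in(0,1)$, $m=\lceil C\varepsilon^{-1}\log(2/\delta)\rceil$ and $n'=\lfloor n/m\rfloor$. There is a polynomial-time algorithm that is $(\varepsilon,\delta)$-differentially private on all inputs and has the following utility in either model. If (2) holds and $n'$ meets the sample size condition of Theorem 3.2, then with probability at least $0.9$ it outputs all $k$ subspaces within distance $(n')^{-1/5}$.*

## 4 Subspace clustering via complementary pairs

Fix $N,\ell,t$ as in Theorem 3.1, and set
$$\Lambda=N\ell^t,\qquad\theta=\frac1{4(1+\sigma^2)},\qquad\Sigma_j=I+\theta P_j,\qquad\mathcal B=\{X:I\preceq X\preceq(1+\theta)I\}.$$
Multiplying a data point by $\sqrt\theta$ and adding $\mathcal N(0,(1-\theta\sigma^2)I)$ gives a *rescaled point*. Its law in cluster $j$ is $\mathcal N(0,\Sigma_j)$. We write $\mathbb E_j$ and $\Pr_j$ for conditioning on cluster $j$.

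A list $\mathcal L\subset\mathcal B$ of at most $N^2$ *centers* is *$\Delta$-accurate* if its Hausdorff distance to $\{\Sigma_j\}$ is at most $\Delta$. We show how to improve such a list as long as
$$\Delta\ge\Delta_*:=C_0K^{2/t}\sqrt\ell, \tag{3}$$
where $C_0$ is a large absolute constant. All statements of this section assume a $\Delta$-accurate list and (3).

Fix $X\in\mathcal L$ and put $D_j=\|\Sigma_j-X\|_F$. Let $\Pi$ be a projection nearest to $(X-I)/\theta$, obtained by rounding its eigenvalues to $0$ or $1$. Put $X_0=I+\theta\Pi$. Then $\|X-X_0\|_F\le\min_jD_j\le\Delta$.

### 4.1 Filtering out distant clusters

For $R\ge4\Delta$, let $F_R(v)=1$ if
$$\langle X'-X,\ vv^\top-X_0-X\rangle\le\tfrac12\|X'-X\|_F^2$$
for all $X'\in\mathcal L$ with $\|X'-X\|_F\ge R$. Otherwise let $F_R(v)=0$.

**Lemma 4.1.** *Let $v\sim\mathcal N(0,\Sigma_j+X_0)$. If $D_j\le\Delta$, then $\Pr[F_R(v)=0]\le2N^2e^{-cR^2}$. If $D_j\ge2R$, then $\Pr[F_R(v)=1]\le2e^{-cD_j^2}$.*

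Clusters at intermediate distances may be cut in an arbitrary way, and the analysis allows this. To each polynomial $p$ we attach the real function
$$f_p(x)=\mathbb E\big[F_{\ell\Delta}(x+g)\,p(x-g+\mathrm i\sqrt2g')\big], \tag{4}$$
where $g,g'\sim\mathcal N(0,X_0)$ are independent.

### 4.2 Two pairs from one point

**Proposition 4.2.** *From a data point with unknown label $j$, one can generate a centered Gaussian pair $(x',x'')$ with both marginals $\mathcal N(0,\Sigma_j)$ and with either of the cross-covariances*
$$A_j^+=\theta(P_j+\Pi),\qquad A_j^-=\theta(\Pi^\perp+P_j^\perp).$$

*Proof.* Let $x'=\sqrt\theta x+h'$ and $x''=\pm\sqrt\theta x+h''$. Here $(h',h'')$ is an independent Gaussian pair with marginal covariances $(1-\theta\sigma^2)I\succeq\frac34I$. Its cross-covariance is $\theta(\Pi-\sigma^2I)$ for the plus sign and $\theta(\Pi^\perp+(1+\sigma^2)I)$ for the minus sign. Both matrices have norm at most $\frac12$, so the pair exists. ∎

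For a feature vector $\psi$ of degree $2s$, define
$$G^\pm(\psi)=\Delta^{-2s}\,\mathbb E\big[f_\psi(x')f_\psi(x'')^\top\big],\qquad T(\psi)=\operatorname{tr}\big(G^+(\psi)G^-(\psi)\big),$$
using the pair of the corresponding sign.

In cluster $j$ the pair has the law of $(z+\zeta',z+\zeta'')$, where $z\sim\mathcal N(0,A_j^\pm)$ and $\zeta',\zeta''\sim\mathcal N(0,\Sigma_j-A_j^\pm)$ are independent. Hence $G^\pm=\sum_jw_jG_j^\pm$, where $G_j^\pm$ is the second moment matrix of $\Delta^{-s}\mathbb E[f_\psi(z+\zeta')\mid z]$. By Jensen's inequality,
$$G^\pm(\psi)\succeq K^{-1}\mu_j\mu_j^\top,\qquad\mu_j=\Delta^{-s}\,\mathbb E_jf_\psi(x'). \tag{5}$$

The key lemma says that raising the degree multiplies the overlap $T$ by only a polylogarithmic factor, although it multiplies the number of features by $d^2$.

**Lemma 4.3.** *Fix a constant $C'$ and let $N$ be large enough. If $\psi$ is a feature vector of degree $2s<2t$ with at most $\Lambda^{C'}$ entries, then*
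$$T(\psi\otimes y\otimes y)\le\ell^{13}T(\psi)+1.$$

### 4.3 Compressing the features

Let $\eta_a=\Lambda^{-C_a}$ for $a=1,2,3$. The absolute constants $C_1,C_2,C_3$ are chosen sufficiently large, in this order.

---

**Algorithm 1** Feature compression at a center $X$

1. Set $\psi_0=1$. For $s=1,\dots,t$, perform steps 2–5.
2. Set $\varphi_s=\psi_{s-1}\otimes y\otimes y$. For each $M\in\{G^+(\varphi_s),G^-(\varphi_s),\Gamma(\varphi_s)\}$, compute by fresh sampling a symmetric $\hat M$ with $M+\eta_3I\preceq\hat M\preceq M+3\eta_3I$.
3. Let $V_0$ be the span of the eigenvectors of $H=\big((\hat G^+)^{-1}+(\hat G^-)^{-1}\big)^{-1}$ with eigenvalue at least $\eta_2$.
4. Let $\Pi_b$ be the spectral projection of $\hat G^+$ for $[2^b,2^{b+1})$, $b\in\mathbb Z$. Set $V=\sum_b\Pi_b(\hat\Gamma+\eta_1I)^{-1}V_0$.
5. Set $\psi_s=W_s\varphi_s$, where the rows of $W_s$ are an orthonormal basis of $V$.

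---

Only the matrices $W_s$ are stored. They allow $\psi_s$ to be evaluated recursively at any point. We measure approximation by
$$\operatorname{err}(\psi,p)=\min_u\big(\|p-u^\top\psi\|_B^2+\eta_1|u|^2\big)^{1/2}.$$

**Lemma 4.4.** *With probability at least $1-N^{-10}$, Algorithm 1 runs in time $\Lambda^{O(1)}$, and for all $s\le t$ and all $j$ with $D_j\le\Delta$,*
$$\operatorname{err}\Big(\psi_s,\ \big(Q_{\Sigma_j-X_0}/(2\Delta)\big)^s\Big)\le(4t)^s\sqrt{\eta_1}.$$

### 4.4 Improving the centers

From the features we extract one polynomial, and from that polynomial a better center. Put $\kappa=c_0K^{-1/t}$ for a small absolute constant $c_0$.

**Lemma 4.5.** *Suppose the conclusion of Lemma 4.4 holds. In time $\Lambda^{O(1)}$ one can construct a homogeneous polynomial $p$ of degree $2t$ that can be evaluated in time $\Lambda^{O(1)}$. With probability at least $1-N^{-10}$, it satisfies*
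$$\langle p,Q_{\Sigma_j-X}^t\rangle_B>(\kappa\sqrt t\,\Delta)^t\|p\|_B \tag{6}$$
*for every $j$ with $\Delta/2\le D_j\le\Delta$.*

**Lemma 4.6.** *Given $p$, one can compute in time $\Lambda^{O(1)}$ a set of $N^{O(1)}$ candidates in $\mathcal B$ with the following property. If $D_j\le\Delta$ and (6) holds for $j$, then with probability at least $1-N^{-10}$ some candidate $X'$ satisfies*
$$\|X'-\Sigma_j\|_F^2\le(1-c_1\kappa^2)\Delta^2,$$
*where $c_1\in(0,\frac12)$ is an absolute constant.*

---

**Algorithm 2** Recovery of the subspaces

1. Set $\mathcal L=\{I\}$ and $\Delta=\sqrt d$. While $\Delta\ge\Delta_*$, perform steps 2–4.
2. For every $X\in\mathcal L$, run Algorithm 1 and the procedures of Lemmas 4.5 and 4.6. Let $\mathcal C$ consist of $\mathcal L$ and all the candidates.
3. Draw $N^2$ fresh rescaled points. For each such $x$, select a minimizer over $X'\in\mathcal C$ of $\operatorname{score}(X',x)=\|X'\|_F^2-2x^\top X'x$.
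4. Replace $\mathcal L$ by the selected matrices, and $\Delta^2$ by $(1-c_1\kappa^2/2)\Delta^2$.
5. Output the projection $\Pi$ of every $X\in\mathcal L$.

---

Any run that exceeds its stated time bound is stopped.

## 5 Discussion

In model (1), a large number of subspaces is no computational obstacle to clustering near the statistical limit, provided $\sigma$ is bounded below. The exponents we obtain are large, and we do not propose the algorithm for practical use.

We leave two questions open. The first is whether the factor $(\log n)^\gamma$ can be removed in polynomial time. The second concerns $\sigma\to0$. Our guarantee remains valid there, but it does not improve as the statistical threshold does.

## Appendix A Some basic properties regarding polynomials

**Proposition A.1.** *Let $p(y)=\langle\Phi,y^{\otimes m}\rangle$.*

1. *$\|p\|_B^2\le m!\|\Phi\|_F^2$, with equality when $\Phi$ is symmetric.*
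2. *$\|pQ_M\|_B\le(m+2)\|M\|_F\|p\|_B$.*
3. *If $m=2s$ and $\omega$ is a centered complex Gaussian vector with $\mathbb E\,\omega\omega^\top=M$ real, then $\mathbb Ep(\omega)=\langle p,Q_M^s\rangle_B/(2^ss!)$.*

*Proof.* The monomials $y^\alpha$ are orthogonal with squared norms $\alpha!$, which gives (1). Part (2) follows by applying (1) to $\Phi\otimes M$ with $\Phi$ symmetric. For symmetric $\Phi$, Wick's formula gives $\mathbb Ep(\omega)=(2s-1)!!\,\langle\Phi,M^{\otimes s}\rangle$, while $\langle p,Q_M^s\rangle_B=(2s)!\,\langle\Phi,M^{\otimes s}\rangle$. This gives (3). ∎

In particular, a feature vector of degree at most $2t$ satisfies $\|u^\top\psi\|_B^2\le(2t)!\,|u|^2\le\Lambda^{O(1)}|u|^2$.

**Proposition A.2.** *Let $\omega=a+\mathrm ib$, where $a\sim\mathcal N(0,W_1)$ and $b\sim\mathcal N(0,W_2)$ are independent and $W_1,W_2\preceq3I$. For $p$ homogeneous of degree $m\le2t$,*
$$\mathbb E|p(\omega)|^2\le C^t\big(1+\|W_1-W_2\|_F/\sqrt t\big)^m\|p\|_B^2.$$

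*Proof.* Let $M=W_1-W_2$ and $\lambda=6+\|M\|_F/\sqrt t$. Add to $\omega$ an independent vector $\omega'$ whose real and imaginary parts are independent $\mathcal N(0,\lambda I-W_2)$. The law of $\omega'$ is invariant under multiplication by unit complex numbers, so $\mathbb E_{\omega'}p(\omega+\omega')=p(\omega)$. By Jensen's inequality it suffices to bound $\mathbb E|p(\omega+\omega')|^2$.

The density of $\omega+\omega'$ relative to the law of $\sqrt{2\lambda}\,\xi$ has second moment
$$\det(I-M^2/\lambda^2)^{-1/2}\le e^{\|M\|_F^2/\lambda^2}\le e^t.$$
Cauchy–Schwarz and Theorem E.2 now give the bound $e^{t/2}(6\lambda)^m\|p\|_B^2$. ∎

**Proposition A.3.** *Let $M$ be symmetric with $\|M\|\le1$, let $y\in\mathbb R^d$, and let $g\sim\mathcal N(0,I)$. Put*
$$a=y^\top My-\operatorname{tr}M,\qquad b=\|M\|_F^2+|My|^2+t,\qquad\rho=8\sqrt{tb}.$$
*For even $t$, we have $\mathbb E\,Q_M(y+\mathrm ig)^t\ge(a/2)^t-(4\rho)^t$.*

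*Proof.* Let $h_r=\mathbb E\,Q_M(y+\mathrm ig)^r$. For small $z$, a Gaussian integral gives
$$\sum_rh_rz^r/r!=\det(I+2zM)^{-1/2}\exp\big(z\,y^\top M(I+2zM)^{-1}y\big).$$
The logarithmic derivative is $\sum_m(-2z)^ma_m$, where $a_m=(m+1)y^\top M^{m+1}y-\operatorname{tr}M^{m+1}$. Here $a_0=a$, and $|a_m|\le2^mb$ for $m\ge1$. Comparing coefficients gives, for $r<t$,
$$|h_{r+1}-ah_r|\le b\sum_{m=1}^r(4t)^m|h_{r-m}|.$$
Since $\rho\ge8t$, we have $b\sum_{m\ge1}(4t/\rho)^m\le\rho/8$. Induction therefore gives $|h_r|\le(|a|+\rho)^r$. This proves the claim when $|a|<2\rho$, because $3^t+1\le4^t$.

When $|a|\ge2\rho$, a second induction gives $|h_{r+1}/h_r-a|\le\rho$: the earlier ratios have modulus at least $\rho$, so $|h_{r-m}|\le\rho^{-m}|h_r|$. All $t$ ratios then have the sign of $a$ and modulus at least $|a|/2$. Hence $h_t\ge(a/2)^t$. ∎

## Appendix B Proofs for feature compression

Since $\log\Lambda=O(\ell\log\ell)$, for large $N$ the quantity $e^{-c\ell^2}$ is smaller than any fixed power of $1/\Lambda$. We use this repeatedly.

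### B.1 Proof of Lemma 4.1

Let $U=X'-X$. The tested statistic has mean $\langle U,\Sigma_j-X\rangle$. By Theorem E.1, it deviates from its mean by $\|U\|_F^2/4$ or more with probability at most $2e^{-c\|U\|_F^2}$.

If $D_j\le\Delta$ and $\|U\|_F\ge R$, the mean is at most $\|U\|_F^2/4$. A union bound over $\mathcal L$ gives the first claim.

If $D_j\ge2R$, choose $X'\in\mathcal L$ within $\Delta$ of $\Sigma_j$. Then $\|U\|_F\ge D_j/2\ge R$, and the mean is at least $\|U\|_F^2-\Delta\|U\|_F\ge\frac34\|U\|_F^2$. This gives the second claim. ∎

Call cluster $j$ *far* if $D_j\ge2\ell\Delta$.

**Lemma B.1.** *Let $p$ be homogeneous of degree $2s\le2t$, and let $x\sim\mathcal N(0,\Sigma_j)$. The integrand in (4) has $L^4$ norm at most $\Lambda^{O(1)}\Delta^s\|p\|_B$. If $j$ is far, its $L^4$ norm is at most $e^{-\ell^2}\|p\|_B$.*

*Proof.* Apply Proposition A.2 with $W_1=\Sigma_j+X_0$ and $W_2=2X_0$. By Hölder's inequality and Theorem E.2, the norm is at most
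$$\Pr\nolimits_j[F_{\ell\Delta}=1]^{1/8}\,C^t(1+D_j+\Delta)^s\|p\|_B.$$
If $j$ is not far, this gives the first bound. If $j$ is far, then $D_j\ge\ell^{3/2}$, and the factor $e^{-cD_j^2}$ from Lemma 4.1 gives the second. ∎

It follows that $\|G^\pm(\psi)\|\le\Lambda^{O(1)}$ for feature vectors of degree at most $2t$. Each entry of $G^\pm$ has an unbiased estimator with variance $\Lambda^{O(1)}$, obtained by replacing each factor $f_\psi$ by one independent draw of its integrand. The same holds for the entries of $\Gamma$, by Theorem E.2.

### B.2 Proof of Lemma 4.3

Let $\varphi=\psi\otimes y\otimes y$, and write $T=\sum_{j,j'}w_jw_{j'}T_{jj'}$ with $T_{jj'}=\operatorname{tr}(G_j^+G_{j'}^-)\ge0$. It suffices to prove the inequality for each pair $j,j'$. If either cluster is far, Lemma B.1 gives $T_{jj'}(\varphi)\le1$. Assume that neither is far.

*Step 1: multiplication by a coordinate.* Substitute $v=x+g$ in (4) and differentiate in $x$. This shows that $f_p$ is smooth, that its derivatives have polynomial growth, and that
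$$X_0\nabla f_p=\mathbb E\big[F_{\ell\Delta}\,(g\,p+2X_0\nabla p)\big].$$
Gaussian integration by parts in $g'$ gives $\mathbb E_{g'}[\mathrm i\sqrt2g'p]=-2X_0\mathbb E_{g'}\nabla p$. Therefore, as vectors indexed by the coordinates of $y$,
$$f_{yp}(x)=(x-X_0\nabla)f_p(x). \tag{7}$$

*Step 2: conditioning on the shared part of a pair.* Define the $d\times2d$ matrices
$$J^+=\sqrt\theta\,[\,P_j,\ \Pi\,],\qquad J^-=\sqrt\theta\,[\,\Pi^\perp,\ P_{j'}^\perp\,].$$
They satisfy $J^+J^{+\top}=A_j^+$ and $J^-J^{-\top}=A_{j'}^-$.

For either sign, let $\Sigma,A,J$ be the corresponding matrices, and put
$$u_p(w)=\mathbb E_\zeta f_p(Jw+\zeta),\qquad\zeta\sim\mathcal N(0,\Sigma-A),\quad w=(w^{(1)},w^{(2)})\in\mathbb R^{2d}.$$
By (7) and integration by parts in $\zeta$,
$$u_{yp}(w)=Jw\,u_p(w)+(\Sigma-A-X_0)\,\mathbb E_\zeta\nabla f_p(Jw+\zeta).$$
The matrix $\Sigma-A-X_0$ equals $-2\theta\Pi$ for the plus sign and $-2\theta P_{j'}^\perp$ for the minus sign. In both cases we obtain
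$$u_{yp}=J\,\mathbf d\,u_p,\qquad\mathbf d=\big(w^{(1)},\ w^{(2)}-2\nabla_{w^{(2)}}\big). \tag{8}$$

*Step 3: the overlap as a norm.* Let $w^+,w^-$ be independent standard Gaussian vectors, and put $Z_\psi=u_\psi^+(w^+)^\top u_\psi^-(w^-)$. Then $T_{jj'}(\psi)=\Delta^{-4s}\|Z_\psi\|_{L^2}^2$. Applying (8) twice on each side gives
$$Z_\varphi=\mathcal D^2Z_\psi,\qquad\mathcal D=\sum_{\alpha,\beta}B_{\alpha\beta}\,\mathbf d_\alpha^+\mathbf d_\beta^-,\qquad B=J^{+\top}J^-.$$
For projections $P,P'$ we have $PP'^\perp=(P-P')P'^\perp$. Hence
$$\|B\|_F^2\le\theta^2\big(\|P_j-\Pi\|_F^2+\|P_j-P_{j'}\|_F^2+\|\Pi-P_{j'}\|_F^2\big)\le C\ell^2\Delta^2. \tag{9}$$
This dimension-free bound is where we use that the signal covariances are projections.

*Step 4: low Hermite degrees.* Each $\mathbf d_\alpha$ equals $(w_\alpha-\partial_\alpha)\pm\partial_\alpha$, a creation operator plus or minus an annihilation operator. So $\mathcal D$ is a sum of four operators. Their coefficient matrices agree with $B$ up to signs of rows and columns.

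Identify Hermite polynomials of degree $m$ in $(w^+,w^-)$ with symmetric tensors $\Phi$, with norm $\sqrt{m!}\,\|\Phi\|_F$. On degree $m$ the four operators act as follows.

- Two creations tensor $\Phi$ with the coefficient matrix and symmetrize. The norm is at most $(m+2)\|B\|_F$.
- Two annihilations form the adjoint of such a map. The norm is at most $m\|B\|_F$.
- Each of the two mixed operators applies a matrix to each of the $m$ indices and sums. The norm is at most $m\|B\|_F$.

Each operator shifts the degree by a fixed amount. Thus, on all polynomials of degree at most $m$, the norm of $\mathcal D^2$ is at most $16(m+4)^2\|B\|_F^2$.

*Step 5: high Hermite degrees.* The function $Z_\psi$ is the conditional expectation of $f_\psi(x^+)^\top f_\psi(x^-)$ given $(w^+,w^-)$, where $x^\pm=J^\pm w^\pm+\zeta^\pm$ are independent. By Lemma B.1, this product has $L^2$ norm at most $\Lambda^{O(1)}\Delta^{2s}$. All canonical correlations between $(x^+,x^-)$ and $(w^+,w^-)$ are at most $\sqrt{2\theta}\le2^{-1/2}$. By Theorem E.3, the degree-$m$ component of $Z_\psi$ has norm at most $2^{-m/2}\Lambda^{O(1)}\Delta^{2s}$.

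Apply Step 4 once to the part of degree at most $\ell^2$, and separately to each higher component. With (9), this gives
$$T_{jj'}(\varphi)^{1/2}\le C\ell^6\,T_{jj'}(\psi)^{1/2}+\Lambda^{O(1)}2^{-\ell^2/2}.$$
Squaring proves the lemma for large $N$. ∎

### B.3 Proof of Lemma 4.4

*Size.* We show by induction that $T(\psi_s)\le\ell^{14s}$ and that $\psi_s$ has at most $r=\ell^{14t+2}\eta_2^{-2}$ entries. For $s=0$ this follows from $0\le f_1\le1$.

Suppose it holds for $s-1$. Then $\varphi_s$ has at most $d^2r$ entries, a bound that does not depend on $\eta_3$. By the remark after Lemma B.1 and Chebyshev's inequality, $\Lambda^{O(1)}$ samples estimate the three matrices within $\eta_3$, except with probability $N^{-11}$. Symmetrizing and adding $2\eta_3I$ implements step 2.

For $C_3$ large, Lemma 4.3 gives
$$\operatorname{tr}(\hat G^+\hat G^-)\le T(\varphi_s)+1\le\ell^{14s}/2.$$
Since $0\preceq H\preceq\hat G^\pm$,
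$$\eta_2^2\dim V_0\le\operatorname{tr}H^2\le\operatorname{tr}(\hat G^+\hat G^-).$$
The spectrum of $\hat G^+$ lies in $[\eta_3,\Lambda^{O(1)}]$, so at most $\ell^2$ of the $\Pi_b$ are nonzero. Hence $\dim V\le r$.

Let $\bar G=\sum_b2^b\Pi_b$, so that $\bar G\preceq\hat G^+\preceq2\bar G$. The space $V$ is invariant under $\bar G$. Its projection $\Pi_V$ therefore satisfies
$$\Pi_V\hat G^+\Pi_V\preceq2\Pi_V\bar G\Pi_V\preceq2\bar G\preceq2\hat G^+.$$
It follows that
$$T(\psi_s)=\operatorname{tr}\big(\Pi_VG^+(\varphi_s)\Pi_VG^-(\varphi_s)\big)\le2\operatorname{tr}(\hat G^+\hat G^-)\le\ell^{14s}.$$
This completes the induction and proves the time bound.

*Accuracy.* Fix $j$ with $D_j\le\Delta$, and let $M=(\Sigma_j-X_0)/(2\Delta)$, so that $\|M\|_F\le1$. Replacing a coefficient vector $u$ by $u\otimes M$ and using Proposition A.1(2), we get
$$\operatorname{err}(\varphi_s,Q_M^s)\le2t\operatorname{err}(\psi_{s-1},Q_M^{s-1}).$$
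The minimizer on the left is $u_*=(\Gamma+\eta_1I)^{-1}\beta$, where $\Gamma=\Gamma(\varphi_s)$ and $\beta=\langle\varphi_s,Q_M^s\rangle_B$. Note that $|\beta|\le(2t)!$.

Let $\mu_j$ be the vector in (5) for $\varphi_s$. If the filter were absent, Proposition A.1(3) would give $\beta=s!\,\mu_j$. By Lemma 4.1, Proposition A.2 and Cauchy–Schwarz, the filter causes an error
$$|\beta-s!\,\mu_j|\le\Lambda^{O(1)}e^{-c\ell^2}.$$
By (5), $\mu_j^\top(\hat G^\pm)^{-1}\mu_j\le K$ for both signs. Thus $\mu_j^\top H^{-1}\mu_j\le2K$, and $\operatorname{dist}(\mu_j,V_0)^2\le2K\eta_2$.

The space $V$ contains $(\hat\Gamma+\eta_1I)^{-1}V_0$. Consequently
$$\operatorname{dist}(u_*,V)\le\Lambda^{O(1)}\big(\sqrt{\eta_2}/\eta_1+\eta_3/\eta_1^2\big),$$
with an exponent that does not depend on $C_1,C_2,C_3$.

The objective defining $\operatorname{err}$ is $\sqrt{(2t)!+1}$-Lipschitz in $u$. For $C_2$ and $C_3$ large, projecting $u_*$ onto $V$ therefore increases it by at most $\sqrt{\eta_1}$. So
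$$\operatorname{err}(\psi_s,Q_M^s)\le2t\operatorname{err}(\psi_{s-1},Q_M^{s-1})+\sqrt{\eta_1}.$$
Since $\operatorname{err}(\psi_0,1)\le\sqrt{\eta_1}$, the lemma follows. ∎

## Appendix C Proofs for the improvement step

Throughout this section $E=\Sigma_j-X$, so $\|E\|\le\frac14$.

### C.1 Proof of Lemma 4.5

On homogeneous polynomials of degree $2t$, define the real linear functional
$$\mathcal M(p)=\mathbb E\big[F_{4\Delta}(x+g)\,p(x+\mathrm ig')\big].$$
Here $x$ is a rescaled point, $g\sim\mathcal N(0,X_0)$ and $g'\sim\mathcal N(0,X)$, all independent. Let $p_{\mathcal M}$ represent $\mathcal M$ in the Bargmann inner product. We show that $p_{\mathcal M}$ correlates with $Q_E^t$, and then approximate it using the features.

*Norm.* By Cauchy–Schwarz, Proposition A.2 and Lemma 4.1,
$$\|p_{\mathcal M}\|_B\le\max_{j'}\ \Pr\nolimits_{j'}[F_{4\Delta}=1]^{1/2}\,C^t(1+D_{j'}/\sqrt t)^t\le(C\Delta/\sqrt t)^t. \tag{10}$$
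For $D_{j'}\ge8\Delta$ we used $e^{-cD^2}(1+D/\sqrt t)^t\le e^{D\sqrt t-cD^2}\le C^t$.

*Correlation.* Apply Proposition A.3 with $M=X^{1/2}EX^{1/2}$ and $y=X^{-1/2}x$. Then $a=\langle E,xx^\top-X\rangle$. In every cluster, Theorem E.1 gives $\mathbb E(4\rho)^t\le(C\sqrt t\,\Delta)^t$.

In cluster $j$, the mean of $a$ is $\|E\|_F^2\ge\Delta^2/4$. By Theorem E.1 and Lemma 4.1, with probability at least $\frac12$ we have both $a\ge\Delta^2/8$ and $F_{4\Delta}=1$. As $t$ is even, (3) gives
$$\mathcal M(Q_E^t)\ge\frac{(\Delta^2/16)^t}{2K}-(C\sqrt t\,\Delta)^t\ge\frac{(\Delta^2/16)^t}{4K}. \tag{11}$$

*Approximation.* Concatenate the vectors $\psi_s\cdot\big(Q_{X_0-X}/(2\Delta)\big)^{t-s}$, for $0\le s\le t$, into one vector $\chi$. We have $Q_E=Q_{\Sigma_j-X_0}+Q_{X_0-X}$. The binomial theorem, Proposition A.1(2) and Lemma 4.4 give
$$\operatorname{err}(\chi,Q_E^t)\le(2\Delta)^t(6t)^t\sqrt{\eta_1}.$$

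Define the ridge operator
$$\mathcal Rf=\chi^\top(\Gamma(\chi)+\eta_1I)^{-1}\langle\chi,f\rangle_B.$$
It is self-adjoint, has norm at most one, and satisfies $\|f-\mathcal Rf\|_B\le\operatorname{err}(\chi,f)$. Hence
$$p_0=\mathcal Rp_{\mathcal M}=\chi^\top(\Gamma(\chi)+\eta_1I)^{-1}\mathcal M(\chi)$$
satisfies the norm bound (10). For $C_1$ large, it also satisfies
$$\langle p_0,Q_E^t\rangle_B\ge\mathcal M(Q_E^t)-\|p_{\mathcal M}\|_B\operatorname{err}(\chi,Q_E^t)\ge\frac{(\Delta^2/16)^t}{5K}.$$

The entries of $\Gamma(\chi)$ and $\Delta^{-t}\mathcal M(\chi)$ have unbiased estimators with variance $\Lambda^{O(1)}$, by Theorem E.2 and the calculation in (10). With $\Lambda^{O(1)}$ samples and failure probability $N^{-10}$, we can therefore find $p$ in the span of $\chi$ with $\|p-p_0\|_B\le\Lambda^{-C'}\Delta^t$, for any chosen constant $C'$. Since $\|Q_E^t\|_B\le\sqrt{(2t)!}\,\Delta^t$, a large $C'$ gives
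$$\|p\|_B\le(C\Delta/\sqrt t)^t,\qquad\langle p,Q_E^t\rangle_B\ge\frac{(\Delta^2/16)^t}{6K}.$$
These imply (6) for a constant $c_0$ that does not depend on $C_0$. The construction does not depend on $j$. ∎

### C.2 Proof of Lemma 4.6

Let $g,g'$ be independent standard Gaussian vectors. For $v\in\mathbb R^d$, put $p_v=p(v+g/\sqrt2+\mathrm ig')$ and
$$Z(v)=\mathbb E|p_v|^2,\qquad M(v)=\mathbb E\big[|p_v|^2(gg^\top-I)\big]/Z(v).$$
Use Hölder's inequality with exponents $1+1/t$ and $t+1$, together with Theorems E.1 and E.2. For every symmetric $U$, this gives
$$|\langle M(v),U\rangle|\le C\big(\sqrt t\,\|U\|_F+t\|U\|\big). \tag{12}$$

*A good direction.* Let $\tau_*=4e\sqrt t/(\kappa\Delta)$, which is at most $\frac14$ by (3). Draw $\tau$ uniformly from $[0,\tau_*]$ and a fresh rescaled point $x$. Let $v$ be $\sqrt\tau x$ plus an independent $\mathcal N(0,I/2-\tau X)$ vector.

Condition on $x$ belonging to cluster $j$. Given $\tau$, we have $v\sim\mathcal N(0,I/2+\tau E)$. Put $z(\tau)=\mathbb E[Z(v)\mid\tau]$. Then $z(0)=4^t\|p\|_B^2$. By Proposition A.1(3), (6) and $t!\le t^t$,
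$$z(\tau_*)\ge\Big(\frac{\tau_*^t\langle p,Q_E^t\rangle_B}{2^tt!}\Big)^2\ge(2e)^{2t}\|p\|_B^2=e^{2t}z(0).$$

Let $f(y)=\mathbb E_{g'}|p(y+\mathrm ig')|^2$. Differentiating in the covariance and integrating by parts in $g$ gives
$$z'(\tau)=\tfrac12\,\mathbb E\big[\langle\nabla^2f(v+g/\sqrt2),E\rangle\mid\tau\big]=\mathbb E\big[Z(v)\langle M(v),E\rangle\mid\tau\big].$$
Reweight the law of $(\tau,v)$ by the density $Z(v)/z(\tau)$. Under the new law, the mean of $\langle M(v),E\rangle$ is
$$\frac{\log z(\tau_*)-\log z(0)}{\tau_*}\ge\frac{\kappa\sqrt t\,\Delta}{6}.$$
By (12), $\langle M(v),E\rangle$ never exceeds $C\sqrt t\,\Delta$. So the event
$$\langle M(v),E\rangle\ge\kappa\sqrt t\,\Delta/12 \tag{13}$$
has reweighted probability at least $c\kappa$.

The density has second moment at most $81^t$, by Theorem E.2. By Cauchy–Schwarz, and including the probability that $x$ lies in cluster $j$, the event (13) has unconditional probability at least $c\kappa^281^{-t}/K\ge N^{-O(1)}$. Among $N^{O(1)}$ independent draws of $v$, one satisfies (13), except with probability $N^{-11}$.

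*The step.* For each draw, estimate $M(v)$ within $\kappa/24$ in Frobenius norm. This takes $N^{O(1)}$ evaluations of $p$, because $\mathbb E|p_v|^8\le C^tZ(v)^4$. The estimate $\hat M$ satisfies (12) with a larger constant. On the event (13), it satisfies $\langle\hat M,E\rangle\ge\kappa\sqrt t\,\Delta/24$.

Let $X'$ be the Frobenius projection of $X+\alpha\hat M$ onto the convex set $\mathcal B$, computed by clipping eigenvalues. Since $\Sigma_j\in\mathcal B$, optimality of the projection gives
$$\langle X'-X,X'-\Sigma_j\rangle\le\alpha\langle\hat M,X'-\Sigma_j\rangle.$$
Using (12) and $\|X'-X\|\le1$, we obtain on the event (13)
$$\begin{aligned}\|X'-\Sigma_j\|_F^2&\le\|E\|_F^2-\|X'-X\|_F^2+2\alpha\langle\hat M,X'-X\rangle-2\alpha\langle\hat M,E\rangle\\&\le\Delta^2+C\alpha^2t+C\alpha t-\alpha\kappa\sqrt t\,\Delta/12.\end{aligned}$$
Take $\alpha=c\kappa\Delta/\sqrt t$ with $c$ small. By (3), the right side is at most $(1-c_1\kappa^2)\Delta^2$. ∎

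## Appendix D Proofs of the main results

*Proof of Theorem 3.1.* The initial list is $\sqrt d$-accurate. Suppose the current list is $\Delta$-accurate, with $\Delta\ge\Delta_*$. For each $j$, either a current center is within $\Delta/2$ of $\Sigma_j$, or Lemmas 4.4–4.6 apply. In both cases, apart from the stated failure events, $\mathcal C$ contains $X'$ with $\|X'-\Sigma_j\|_F^2\le(1-c_1\kappa^2)\Delta^2$.

For a fresh point $x$ from cluster $j$,
$$\operatorname{score}(X'',x)-\operatorname{score}(X',x)=\|X''-\Sigma_j\|_F^2-\|X'-\Sigma_j\|_F^2-2\langle X''-X',xx^\top-\Sigma_j\rangle. \tag{14}$$
Since $|\mathcal C|=N^{O(1)}$, Theorem E.1 bounds the last term by $C(\sqrt\ell\,\|X''-X'\|_F+\ell)$ for all candidates and all fresh points, except with probability $N^{-10}$. The distance $a$ from the selected matrix to $\Sigma_j$ thus satisfies
$$a^2\le(1-c_1\kappa^2)\Delta^2+C\big(\sqrt\ell\,(a+\Delta)+\ell\big).$$
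By (3), this first gives $a\le2\Delta$ and then $a^2\le(1-c_1\kappa^2/2)\Delta^2$. Every cluster appears among the fresh points, except with probability $Ke^{-N}$. So the new list has the required accuracy.

There are $O(K^{2/t}\log N)\le N^2$ rounds, and a union bound gives total failure probability at most $1/N$. At the end $\Delta<\Delta_*$. Rounding to the nearest projection at most doubles distances, so the output has accuracy $2\Delta_*/\theta$. ∎

*Proof of Theorem 3.2.* Take $N=\lfloor n^{c\gamma}\rfloor$ and $t=2\lceil2\ell/(\gamma\log\ell)\rceil$. Then $K^{2/t}\le\ell^{\gamma/2}$ and $\Lambda\le N^{6/\gamma}$. For $c$ small, Algorithm 2 can be run on each half of the data. Let $r$ be one tenth of the right side of (2). For $n\ge n_0(\gamma)$, both runs have accuracy $r$.

In each list, keep a maximal subset with pairwise distances above $2r$. It has exactly one member for each subspace, and the two subsets can be matched by distance. Rescale each point, and assign it to the matrix $I+\theta\Pi$ of smallest score, with $\Pi$ taken from the subset computed on the other half.

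Let $U$ be the difference between a wrong matrix and the correct one. Then $\|U\|_F\ge8\theta r$, and the mean of (14) is at least $\frac34\|U\|_F^2$. By Theorem E.1, the probability of any error is at most $2nK\exp(-c(\log n)^{1+2\gamma})$.

Finally, subtract $\sigma^2I$ from the empirical second moment matrix of each cluster, and round to the nearest projection. Condition (2) implies $1+\sigma^2\le\sqrt d$. With $n_j$ points, the mean squared Frobenius error before rounding is therefore at most $2d^3/n_j$. Every $n_j$ is at least $n/(2K)$, except with probability $Ke^{-n/(8K)}$. Markov's inequality gives accuracy $n^{-1/3}$, except with probability $O(K^2d^3n^{-1/3})$. ∎

The same proof works with the right side of (2) halved, after increasing $n_0(\gamma)$.

*Proof of Proposition 3.3.* Let $\nu_j=\mathcal N(0,P_j+\sigma^2I)$. Its inverse covariance is $\sigma^{-2}I-P_j/(\sigma^2(1+\sigma^2))$. Hence
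$$\mathrm{KL}(\nu_1\|\nu_2)+\mathrm{KL}(\nu_2\|\nu_1)=\frac{\|P_1-P_2\|_F^2}{2\sigma^2(1+\sigma^2)}\le\frac{\log n}4.$$
The Bretagnolle–Huber inequality states that $\int\min(\nu_1,\nu_2)\ge\frac12e^{-\mathrm{KL}(\nu_1\|\nu_2)}$. The Bayes error for one label is therefore at least $n^{-1/4}/(2K)\ge1/(2\sqrt n)$. The labeled points are independent, so any procedure gets all labels right with probability at most $e^{-\sqrt n/2}$. A union bound over permutations finishes the proof. ∎

*Proof of Corollary 3.4.* (a) For each point $x$, draw $\lambda>0$ with $q\lambda^2\sim\chi_q^2$. If $\lambda^2\le2$, replace $x$ by
$$\lambda\sqrt q\,x+\mathcal N(0,(2-\lambda^2)\sigma^2I).$$
The result can be coupled with a point from (1), with the same label and noise variance $2\sigma^2$. The coupling fails with probability at most $\Pr[\chi_q^2>2q]\le e^{-q/7}$. Condition (2) implies $2q\ge(\log n)^{1+2\gamma}$, so for large $n$ it succeeds for all points with probability at least $1-1/n$. Now apply Theorem 3.2 with the halved separation.

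(b) We use the following standard stability mechanism [16]. Given $m\ge C\varepsilon^{-1}\log(2/\delta)$ items from any set, it runs in polynomial time and is $(\varepsilon,\delta)$-private. If some item occurs at least $2m/3$ times, it returns that item with probability at least $0.99$.

Split the data into $m$ blocks of size $n'$, and run the algorithm of Theorem 3.2 on each. Round all output entries to one uniformly shifted grid of width $(n')^{-1/4}$. Apply the mechanism to the $m$ resulting unordered sets of matrices. Each data point affects one item, so the procedure is private on every input.

The probability that some entry of some $P_j$ is within $(n')^{-1/3}$ of a cell boundary is at most $2Kd^2(n')^{-1/12}\le0.01$. Otherwise all successful blocks give the same item. By Markov's inequality, at least $2m/3$ blocks succeed with probability at least $0.99$. Rounding the released matrices to projections gives error at most $2d(n')^{-1/4}\le(n')^{-1/5}$. ∎

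## Appendix E Concentration theorems

**Theorem E.1** (Hanson–Wright; [15]). *Let $x\sim\mathcal N(0,W)$ with $W\preceq3I$, let $M$ be symmetric, and put $Y=x^\top Mx-\langle M,W\rangle$. For $u>0$,*
$$\Pr[|Y|\ge u]\le2\exp\big(-c\min\{u^2/\|M\|_F^2,\ u/\|M\|\}\big).$$
*Consequently $\|Y\|_{L^r}\le C(\sqrt r\,\|M\|_F+r\|M\|)$ for $r\ge1$.*

**Theorem E.2** (Hypercontractivity; [14], Chapter 5). *If $Y$ is a real or complex polynomial of degree at most $m$ in jointly Gaussian variables, then $\|Y\|_{L^r}\le(r-1)^{m/2}\|Y\|_{L^2}$ for $r\ge2$.*

**Theorem E.3** (Contraction of Hermite components; [14], Chapter 4). *Let $(x,w)$ be centered and jointly Gaussian, with all canonical correlations at most $\rho$. For $f\in L^2$, the degree-$m$ Hermite component of $\mathbb E[f(x)\mid w]$ has $L^2$ norm at most $\rho^m\|f(x)\|_{L^2}$.*
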